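\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\deq}{\mathrel{\mathop:}=}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rms}[1]{\lVert#1\rVert_{L^2}}
\newcommand{\frob}[1]{\lVert#1\rVert_{\mathrm{F}}}
\newcommand{\class}{\mathcal{C}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\interp}{\mathcal{I}}
\newcommand{\wish}{\mathcal{W}}
\newcommand{\Ndet}{N^{\mathrm{det}}}
\newcommand{\Nran}{N^{\mathrm{ran}}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

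\title{The Cost of a True Natural Gradient Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many Fisher matrix--vector products are needed to follow an exact natural gradient trajectory for unit time, with final error $\eps$. For $C^1$ problems with condition number $\kappa$, solving a linear system at each time step takes about $\sqrt\kappa/\eps$ products. Ollivier's TANGO, which interleaves solving and moving, takes $\kappa/\eps$. We prove that the optimal deterministic cost is of order $\sqrt{\kappa/\eps}+1/\eps$. The optimal randomized cost is $\sqrt\kappa\,\eps^{-2/5}+\eps^{-2/3}$, up to a factor $(\ln 1/\eps)^{1/5}$. We obtain the corresponding exponents for every order of smoothness.

Thus the inversion of the Fisher matrix can be amortized along the trajectory, but only halfway. On the other hand, at the highest noise level allowed by its convergence theorem, TANGO is optimal.
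\end{abstract}

Consider a statistical model with parameter $\theta$, Fisher matrix $A(\theta)$, and loss gradient $F(\theta)$. Its natural gradient trajectory \cite{Ama98} is the solution of
\begin{equation}
\label{eq:flow}
\frac{\dd\theta^t}{\dd t}=f(\theta^t),\qquad f\deq -A^{-1}F,\qquad \theta^0=0.
\end{equation}
Ollivier \cite{Oll17} showed that this trajectory can be approached without ever finishing a linear solve. The general form of his algorithm, TANGO, is
\begin{equation}
\label{eq:tango}
v_k=v_{k-1}+\gamma\hat F_k-\gamma\hat A_kv_{k-1},\qquad \theta_k=\theta_{k-1}-\delta t\,v_k,
\end{equation}
where $v_0=\theta_0=0$, and $\hat F_k,\hat A_k$ are unbiased estimates of $F,A$ at $\theta_{k-1}$. Its error is $O(\delta t)$ without noise and $O(\sqrt{\delta t})$ with noise \cite[Proposition~4 and Theorem~5]{Oll17}. It is left open there whether interleaving the linear solver with the descent saves any work. We ask how much can be saved by any algorithm with the same access to $F$ and $A$.

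\begin{defi}[Cost of a trajectory]
\label{def:cost}
Let $r\geq1$ be an integer and $\kappa\geq3$. The class $\class_r(\kappa)$ consists of the pairs formed by a $C^r$ vector field $F$ and a $C^r$ field of symmetric matrices $A$, on a Euclidean space of any finite dimension, such that everywhere
\[
\Id\preccurlyeq A\preccurlyeq\kappa\Id,\qquad \norm{F}\leq1,\qquad \norm{\partial^jF}\leq1,\quad\norm{\partial^jA}\leq1\quad(1\leq j\leq r).
\]
A \emph{query} is a pair $(\theta,v)$, and its answer is $(F(\theta),A(\theta)v)$. Queries may be adaptive, and all other computations are free.

Let $\Ndet_r(\kappa,\eps)$ be the least number of queries with which a deterministic algorithm can return $\hat\theta$ with $\norm{\hat\theta-\theta^1}\leq\eps$ on the whole class. Define $\Nran_r(\kappa,\eps)$ likewise for randomized algorithms and the requirement $\E\norm{\hat\theta-\theta^1}\leq\eps$.
\end{defi}

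Matrices and derivatives carry the operator norm. The class $\class_1(\kappa)$ is that of \cite[Proposition~4]{Oll17}, with all bounds set to $1$ except for the top eigenvalue. For this class our results are as follows.
\begin{enumerate}
\item TANGO needs $\Theta(\kappa/\eps)$ exact queries, or $\Theta(\kappa/\eps^2)$ maximally noisy ones. No algorithm improves on the second figure (Proposition~\ref{prop:tango}).
\item With exact queries, the best deterministic algorithm needs $\Theta(\sqrt{\kappa/\eps}+1/\eps)$ (Theorem~\ref{thm:main}).
\item Randomization lowers this to $\sqrt\kappa\,\eps^{-2/5}+\eps^{-2/3}$, up to a small power of a logarithm, and no further (Theorem~\ref{thm:main}).
\end{enumerate}

One linear solve costs about $\sqrt\kappa$ queries, and one well-conditioned differential equation costs $1/\eps$ deterministically. The cost of doing both at once is neither the sum nor the product.

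Here is the reason, informally. Take a step of length $h$ from $\theta$, and use one solve to get $u=f(\theta)$. The residual $\rho(t)=A(\theta+tu)u+F(\theta+tu)$ is $O(h)$ and costs one query to evaluate. Moreover
\[
f(\theta+tu)=u-A(\theta+tu)^{-1}\rho(t)=u-A(\theta)^{-1}\rho(t)+O(h^2).
\]
So a second solve, applied to a fine quadrature of $\int_0^h\rho$, gives a second-order method although $f$ is only $C^1$. Hence $\eps^{-1/2}$ solves suffice. In the remaining term, $A^{-1}$ stands between two factors that both vary with time: the residual, and the increment of $A$. We will construct metrics for which this term holds a new linear system in every time step.

\paragraph{Related work.}
Hessian-free methods \cite{Mar10,DPCB13} run conjugate gradient at each step. Higher-order integrators for \eqref{eq:flow} are proposed in \cite{SSE18}. The sample cost of a single natural gradient step is studied in \cite{BCS26}.

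The two halves of our problem are understood separately. A positive definite system requires $\Theta(\sqrt\kappa\ln1/\eps)$ products. This is classical for deterministic algorithms \cite{NY83}. For randomized ones, \cite{BHSW20} obtained $\sqrt\kappa$ up to logarithms, and \cite{DEM26} the full bound. An explicit differential equation with a $C^r$ right-hand side requires $\Theta(\eps^{-1/r})$ evaluations deterministically \cite{Kac87}, and $\Theta(\eps^{-2/(2r+1)})$ with randomization \cite{Kac06,HM08}. Together, these lower bounds give at most the sum of the two costs, while composing the algorithms gives their product. We know of no earlier bound in between.

Several of our tools are borrowed. That adaptive products with a Wishart matrix leave a smaller Wishart matrix hidden is the idea of \cite{BHSW20}. It was applied to traces of inverses in \cite{CdL23} and to matrix recovery in \cite{ACK24}. The second term of each lower bound is Bakhvalov's argument for integration \cite{Bak59}. Nash's theorem is used to build statistical models in \cite{Le05}.

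Our algorithm combines the nodal superconvergence of Galerkin time stepping \cite{Hul72}, its explanation by duality \cite{PG00}, nested iteration as in full multigrid \cite{Bra77}, and debiasing by a random level \cite{RG15}. Calling an expensive oracle less often than a cheap one is also the principle of gradient sliding \cite{Lan16}.

\paragraph{Discussion and shortcomings.}
Our randomized bounds differ by a factor $(\ln1/\eps)^{1/(4r+1)}$ in one term, which we have not removed.

The lower bounds concern following the trajectory; minimizing the loss can be much easier. They place no limit on memory, and use dimension $O(\sqrt\kappa\,\eps^{-1/(2r)}+\eps^{-1/r})$. They do not apply to methods that inspect the model beyond gradients and Fisher matrix--vector products.

The algorithms store $O(\ln1/\eps)$ vectors, against two for TANGO, and assume exact arithmetic. Their analysis only uses the bounds on $F$, $\partial^jF$ and $\partial^jA$ after multiplication by some $A(\theta')^{-1}$. It therefore also allows the Hessian of the loss to be as large as the Fisher matrix. We do not treat intermediate noise levels.

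\paragraph{TANGO with and without noise.}
A \emph{noisy query} returns $(\hat F,\hat Av)$, where $\hat A$ is symmetric and, given the past,
\[
\E\hat F=F(\theta),\qquad\E\hat A=A(\theta),\qquad\E\norm{\hat F}^2\leq1,\qquad\E\hat A^2\preccurlyeq\kappa A(\theta).
\]
These are the assumptions of \cite[Theorem~5]{Oll17} with $\sigma=1$ and $R^2=\kappa$.

\begin{prop}
\label{prop:tango}
Run \eqref{eq:tango} for $n\geq\kappa$ steps with $\gamma=1/\kappa$ and $\delta t=1/n$. The worst case of $\E\norm{\theta_n-\theta^1}$ over $\class_r(\kappa)$ is $\Theta(\kappa/n)$ with exact queries, and $\Theta(\sqrt{\kappa/n})$ with noisy queries. Every algorithm making $n\geq\kappa$ noisy queries has worst-case expected error at least $\frac1{12}\sqrt{\kappa/n}$.
\end{prop}

The proof (Appendix~\ref{sec:app}) tracks $\kappa$ through Ollivier's argument and adds a standard two-point bound.

\paragraph{The optimal cost with exact queries.}
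Our main result is the following.

\begin{thm}
\label{thm:main}
For each $r\geq1$ there are $c,C,\eps_0>0$ such that, for all $\kappa\geq3$ and $\eps\leq\eps_0$,
\[
c\left(\sqrt\kappa\,\eps^{-\frac1{2r}}+\eps^{-\frac1r}\right)\leq\Ndet_r(\kappa,\eps)\leq C\left(\sqrt\kappa\,\eps^{-\frac1{2r}}+\eps^{-\frac1r}\right)
\]
and
\begin{align*}
\Nran_r(\kappa,\eps)&\geq c\left(\sqrt\kappa\,\eps^{-\frac2{4r+1}}+\eps^{-\frac2{2r+1}}\right),\\
\Nran_r(\kappa,\eps)&\leq C\left(\sqrt\kappa\,\eps^{-\frac2{4r+1}}(\ln1/\eps)^{\frac1{4r+1}}+\eps^{-\frac2{2r+1}}\right).
\end{align*}
The lower bounds hold even if $F$ is known in advance, and $F$ and $A$ are the log-loss gradient and the Fisher matrix of a smooth statistical model.
\end{thm}

From now on, implied constants depend on $r$ only. We write $\frob\cdot$ for the Frobenius norm, and $\rms X\deq(\E\norm X^2)^{1/2}$ for a random vector $X$.

\paragraph{Lower bounds: one linear system per time step.}
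We use two lemmas. The first, proved in the Appendix, lets us choose the loss and the metric separately.

\begin{lem}
\label{lem:nash}
Let $\loss$ be a smooth bounded function with $\norm{\nabla\loss}\leq1$, and let $A\succcurlyeq\Id$ be a smooth field of symmetric matrices. There are a smooth statistical model with Fisher matrix $A$, and a dataset on which its log-loss is $\loss$ plus a constant.
\end{lem}

The second says that an $m\times m$ corner of an inverse matrix costs as much as $m$ linear solves.

\begin{lem}
\label{lem:corner}
There are absolute constants $c_0>0$ and $m_0$ such that the following holds for $d\geq m\geq m_0$. Let $H$ range over the symmetric $d\times d$ matrices with spectrum in $[1,(110d/m)^2]$, and let $M$ be the upper left $m\times m$ block of $H^{-1}$. Consider algorithms making at most $d/100$ products with $H$.
\begin{itemize}
\item[(i)] Every randomized estimate $\hat M$ has $\sup_H\E\frob{\hat M-M}\geq c_0\sqrt m$.
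\item[(ii)] Every deterministic estimate of $\Tr M$ has worst-case error at least $c_0m$.
\end{itemize}
\end{lem}

\begin{proof}
Let $m\geq10$. Let $\wish_k$ be the law of $G^\top G$, where $G$ is a $(k+m+1)\times k$ standard Gaussian matrix. This law is invariant under rotations, and $S\sim\wish_k$ has the following known properties.
\begin{itemize}
\item[(a)] $\E S^{-1}=\Id/m$. The entries of $S^{-1}$ have variance $\frac2{m^2(m-2)}$ on the diagonal and $\frac1{m(m+1)(m-2)}$ elsewhere \cite{vR88}. Both are at least $m^{-3}$.
\item[(b)] Let $(\alpha,b)\in\R\times\R^{k-1}$ be the first column of $S$. Then $\alpha$, $b/\sqrt\alpha$ and the Schur complement of $\alpha$ are independent, with laws $\chi^2_{k+m+1}$, $\mathcal N(0,\Id)$ and $\wish_{k-1}$ \cite[Theorem~3.2.10]{Mui82}. By iteration, the inverse of any $j\times j$ principal block of $S^{-1}$ has law $\wish_j$.
\item[(c)] If $k\geq m$ and $t\geq1$, then $\Pr(\norm{S^{-1}}>23t^2k/m^2)\leq t^{-m}$ \cite[Proposition~A.3]{HMT11} and $\Pr(\norm S>27k)\leq e^{-m}$ \cite[Theorem~II.13]{DS01}. Here we used $k+m+1\leq3k$.
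\end{itemize}

\emph{The random instance.} Draw $W\sim\wish_d$. Let $U$ consist of the first $m$ columns of $\Id_d$, and set
\[
Y\deq U^\top W^{-1}U,\qquad\Lambda\deq\diag\big(\sqrt{m/d}\,\Id_m,\Id_{d-m}\big),\qquad H\deq\frac{200d}{m^2}\Lambda W\Lambda.
\]
Then $M=mY/200$, and products with $H$ are equivalent to products with $W$. Since $Y^{-1}\sim\wish_m$, property (c) shows that $m\norm Y$ has mean at most $30$ and a bounded fourth moment. It also shows that the event
\[
\Omega\deq\big\{\norm W\leq27d,\quad\norm{W^{-1}}\leq100d/m^2,\quad\norm Y\leq100/m\big\}
\]
has probability at least $1-3\cdot2^{-m}$. By Cauchy--Schwarz,
\begin{equation}
\label{eq:bad}
\E\big[(1+m\norm Y)^2\,\mathbf 1_{\Omega^c}\big]\to0\quad\text{as $m\to\infty$, uniformly in $d$.}
\end{equation}
On $\Omega$, both diagonal blocks of the positive matrix $H^{-1}$ have norm at most $1/2$, so $H\succcurlyeq\Id$. Also $2\norm H\leq10800\,d^2/m^2\leq(110d/m)^2$. So $H$ is admissible on $\Omega$, with a factor $2$ to spare.

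\emph{What the queries reveal.} Fix the random seed of the algorithm. We may assume that on every input it multiplies $W$ by exactly $n=\lfloor d/100\rfloor$ orthonormal vectors. We claim that after $k$ queries,
\begin{equation}
\label{eq:split}
W=T_k+V_kS_kV_k^\top,\qquad Y=P_k+\rho_k^\top S_k^{-1}\rho_k.
\end{equation}
Here $T_k,P_k\succcurlyeq0$, $V_k$ and $\rho_k$ are functions of the first $k$ answers. The columns of $V_k$ are an orthonormal basis of the orthogonal complement of the queries. The matrix $S_k\sim\wish_{d-k}$ is independent of the answers.

For $k=0$, take $T_0=0$, $P_0=0$, $V_0=\Id$ and $\rho_0=U$. For the induction step, rotate the basis $V_k$, and $S_k,\rho_k$ with it, so that its first vector is the next query. The answer then reveals exactly the first column $(\alpha,b)$ of $S_k$. Let $S_{k+1}$ be the Schur complement of $\alpha$. Let $z^\top$ be the first row of $\rho_k$, and let $\rho'$ be formed by its other rows. Block elimination gives
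\[
S_k=\frac1\alpha\binom\alpha b\binom\alpha b^{\!\top}+\diag(0,S_{k+1}),\qquad
\rho_k^\top S_k^{-1}\rho_k=\frac{zz^\top}\alpha+\rho_{k+1}^\top S_{k+1}^{-1}\rho_{k+1},
\]
with $\rho_{k+1}\deq\rho'-bz^\top/\alpha$. Together with (b), this proves the claim.

\emph{The residual $\rho_k$ decreases slowly.} Let $\E_k$ be the expectation given the first $k$ answers. By (b), $\E_k[1/\alpha]=1/(d-k+m-1)$, so
\[
\E_k\frob{\rho_{k+1}}^2=\frob{\rho'}^2+\frac{d-k-1}{d-k+m-1}\norm z^2=\frob{\rho_k}^2-\frac{m\norm z^2}{d-k+m-1}.
\]
By \eqref{eq:split} and (a), $\rho_k^\top\rho_k\preccurlyeq m\E_kY$. Hence $\E\norm z^2\leq\E\norm{\rho_k}^2\leq m\E\norm Y\leq30$. Summing over $k<n$,
\begin{equation}
\label{eq:rho}
\E\frob{\rho_n}^2\geq m-\frac{30mn}{d-n}\geq\frac m2.
\end{equation}

\emph{Proof of (i).} Let $\sigma_i$ be the singular values of $\rho_n$. By rotation invariance and (a),
\[
\E_n\frob{Y-\E_nY}^2=\sum_{i,j}\sigma_i^2\sigma_j^2\operatorname{Var}\big[(S_n^{-1})_{ij}\big]\geq\frob{\rho_n}^4/m^3.
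\]
With \eqref{eq:rho} and Jensen's inequality, every estimate has $\E\frob{\hat M-M}^2\geq m/400^2$.

We may project $\hat M$ onto the ball $\frob{\hat M}\leq\sqrt m$, which contains $M$ for every admissible $H$. Then $\Omega^c$ contributes $o(m)$ to the last expectation, by \eqref{eq:bad}. On $\Omega$ we have $\frob{\hat M-M}\leq2\sqrt m$. So $\E[\frob{\hat M-M}\mathbf 1_\Omega]\geq c_0\sqrt m$ for large $m$. Averaging over the seed proves (i).

\emph{Proof of (ii).} Let $Z\deq\Tr(\rho_n^\top S_n^{-1}\rho_n)\leq m\norm Y$. By (a) and \eqref{eq:rho}, $\E Z\geq1/2$. By \eqref{eq:bad}, for large $m$ there is a matrix $W\in\Omega$ with $Z\geq1/4$.

Set $W'\deq W+V_nS_nV_n^\top$. It gives the same answers as $W$, and satisfies \eqref{eq:split} with $2S_n$ in place of $S_n$. Since $W\preccurlyeq W'\preccurlyeq2W$, it also defines an admissible $H$. The two values of $\Tr M$ differ by $mZ/400\geq m/1600$.
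\end{proof}

We now build a metric whose natural gradient trajectory writes down $M$, one column at a time.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Fix a nonzero smooth function $\phi\colon\R\to[0,1]$ with compact support in $(0,1)$. For $1\leq j\leq m$ set
\[
\phi_j(\tau)\deq a\,\phi(2m\tau-j+1),\qquad a\deq c_1m^{-r},
\]
where $c_1>0$ is small enough depending on $r$. These bumps have disjoint supports in $(0,1/2)$. Fix a smooth bounded function $\psi$ with $\psi'=1$ on $[0,1]$ and $|\psi^{(i)}|\leq1$ for $1\leq i\leq r+1$.

The parameter is $\theta=(\tau,x,y)\in\R\times\R^d\times\R^{m\times m}$, where $y$ has columns $y_1,\dots,y_m$. Take the loss $\loss\deq-\psi(\tau)$ and $F\deq\nabla\loss$. For $H$ and $U$ as above, define $A(\theta)$ by
\begin{equation}
\label{eq:metric}
\tfrac12\dot\theta^\top A\dot\theta\deq\dot x^\top H\dot x+\Big(\dot\tau-\sum_j\phi_j(\tau)\dot x_j\Big)^2+\sum_j\norm{\dot y_j-\phi_j(\tau)U^\top\dot x}^2.
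\end{equation}
Then $A=2\diag(1,H,\Id)+E(\tau)$, where $E$ does not involve $H$. So any query can be answered with one product with $H$.

On the support of $\phi_j$ we have $E=\phi_jE_j'+\phi_j^2E_j''$, for constant matrices $E_j',E_j''$ of norm $O(1)$. Outside the supports, $E=0$. For small $c_1$, the matrix $E$ and its first $r$ derivatives thus have norm at most $1$, and $\Id\preccurlyeq A\preccurlyeq3\norm H\Id$.

Assume $\kappa\geq200^2$ and take $d\deq\lfloor m\sqrt\kappa/200\rfloor\geq m$. Then $(F,A)\in\class_r(\kappa)$. By Lemma~\ref{lem:nash}, this pair comes from a statistical model.

While $\tau\in[0,1]$, the velocity $-A^{-1}F$ minimizes $\frac12\dot\theta^\top A\dot\theta-\dot\tau$. Completing the squares in \eqref{eq:metric}, we find
\[
\dot x=\frac12\sum_j\phi_jH^{-1}e_j,\qquad\dot\tau=\frac12+\frac12\sum_j\phi_j^2M_{jj},\qquad\dot y_j=\frac12\phi_j^2Me_j.
\]
Since $1/2\leq\dot\tau\leq1$, the trajectory crosses all the bumps by time $1$, and $\tau$ stays in $[0,1]$. Using $\tau$ as integration variable, the endpoint satisfies
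\[
y_j^1=w_jMe_j,\qquad\tau^1=\frac12+\sum_jw_jM_{jj},\qquad w_j\deq\int\frac{\phi_j^2\,\dd\tau}{1+\phi_j^2M_{jj}}.
\]
The known number $w\deq\int\phi_1^2=\Theta(m^{-2r-1})$ satisfies $1-a^2\leq w_j/w\leq1$. Since $\norm M\leq1$,
\[
\frob{y^1/w-M}\leq a^2\sqrt m,\qquad\big|(\tau^1-\tfrac12)/w-\Tr M\big|\leq a^2m.
\]
Take $c_1^2\leq c_0/2$ and apply Lemma~\ref{lem:corner}. With at most $d/100=\Theta(m\sqrt\kappa)$ queries, a randomized algorithm has worst-case expected error at least $c_0w\sqrt m/2=\Theta(m^{-2r-1/2})$. A deterministic one has worst-case error at least $c_0wm/2=\Theta(m^{-2r})$. Taking the largest $m$ for which the relevant error exceeds $\eps$ gives the first term of each bound.

For the second terms, take $\theta=(\tau,x)\in\R^2$, the same loss, unknown signs $b_j=\pm1$, and
\[
\tfrac12\dot\theta^\top A\dot\theta\deq\dot x^2+\Big(\dot\tau-\sum_jb_j\phi_j(\tau)\dot x\Big)^2.
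\]
This pair lies in $\class_r(3)$, and Lemma~\ref{lem:nash} applies to it. The same computation gives $x^1=w'\sum_jb_j$ with $w'=\int\phi_1/(1+\phi_1^2)=\Theta(m^{-r-1})$.

A query reveals at most one sign, so $m/2$ queries leave at least $m/2$ signs unseen. Setting these all to $1$ or all to $-1$ forces a deterministic error $\Omega(m^{-r})$. With independent uniform signs, Khintchine's inequality gives any algorithm an expected error $\Omega(m^{-r-1/2})$. This yields the second terms for all $\kappa\geq3$. When $\kappa<200^2$, they dominate the first terms up to a constant.
\end{proof}

\paragraph{Upper bounds: few solves and many residuals.}
Let $\Phi_s$ be the flow of $f$. The derivatives of $f$ up to order $r$ are $O(1)$, with $\norm f\leq1$ and $\norm{\partial f}\leq2$.

Fix a small constant $\eta>0$, depending only on $r$. Chebyshev approximation provides a polynomial $p$ of degree $O(\sqrt\kappa)$ with $|1-xp(x)|\leq\eta$ on $[1,\kappa]$. The following approximation of $\Phi_s$ uses no other linear solver.

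\begin{defi}[Galerkin sweeps]
\label{def:sweeps}
Take a point $\theta_0$, a duration $s\in(0,\eta]$, and integers $n,q\geq1$. Let $B\deq p(A(\theta_0))$. We construct velocities $u_\ell$ on $[0,s]$, with curves $\vartheta_\ell(t)\deq\theta_0+\int_0^tu_\ell$, starting from $u_0=0$. For $\ell=1,\dots,L\deq\lceil\log_2(n/s)\rceil$:
\begin{itemize}
\item Bisect $[0,s]$ uniformly until the cells have length $h_\ell\leq2^{-\ell}$. Cut each cell into $q$ equal subcells.
\item Let $\Pi$ be the orthogonal projection onto the functions of time that are polynomial of degree $<r$ on each cell. Let $\interp$ be polynomial interpolation at $r$ equally spaced interior points of each subcell. Set $Qg\deq\Pi\interp g$ in the deterministic variant. In the randomized variant, draw an independent uniform point $t_J$ in each subcell $J$ and set
\[
Qg\deq\Pi\Big(\interp g+\sum_J|J|\,(g-\interp g)(t_J)\,\delta_{t_J}\Big),
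\]
where $\Pi$ acts on Dirac masses through their moments.
\item Update $u_\ell\deq u_{\ell-1}-BQ\big[A(\vartheta_{\ell-1})u_{\ell-1}+F(\vartheta_{\ell-1})\big]$.
\end{itemize}
Return $\Psi_s(\theta_0)\deq\vartheta_L(s)$.
\end{defi}

\begin{lem}
\label{lem:sweeps}
Computing $\Psi_s(\theta_0)$ takes $O\big((\sqrt\kappa+q)(n+\ln1/s)\big)$ queries, and
\[
\rms{\Psi_s(\theta_0)-\Phi_s(\theta_0)}=O\big(s(s/n)^{2r}\big)+
\begin{cases}
O\big(s\,(\frac s{nq})^r\big)&\text{(deterministic variant),}\\[2pt]
O\big(\sqrt s\,(\frac s{nq})^{r+1/2}\big)&\text{(randomized variant).}
\end{cases}
\]
\end{lem}

\begin{proof}
Each cell of each sweep requires $O(q)$ residuals and $r$ applications of $B$. There are $O(L+s2^L)$ cells in all, which gives the cost.

In this proof, $C$ denotes constants that depend on $r$ but not on $\eta$, and $C_\eta$ constants that may depend on both. Let $\vartheta_*(t)\deq\Phi_t(\theta_0)$, with velocity $u_*$. Write
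\[
e_\ell\deq u_\ell-u_*,\qquad\bar e_\ell(t)\deq\int_0^te_\ell=\vartheta_\ell(t)-\vartheta_*(t).
\]
Since $\norm{BA(\theta_0)}\leq2$, the map $BF$ and the first $r$ derivatives of $BF$ and $BA$ are bounded by $2$. This is why $\kappa$ does not appear below.

Consider sweep $\ell$, and let $\beta\deq2^{-\ell}$. For every outcome of the $t_J$, the operators $\Pi$ and $Q$ have norm at most $C$ for the supremum norm, fix the range of $\Pi$, and commute with $B$. As the meshes are nested,
\[
u_\ell=Qg,\qquad g\deq\big(\Id-BA(\vartheta_{\ell-1})\big)u_{\ell-1}-BF(\vartheta_{\ell-1}).
\]
Using $A(\vartheta_*)u_*+F(\vartheta_*)=0$, we get $g-u_*=Pe_{\ell-1}+\chi$, where
\begin{align*}
P&\deq\Id-BA(\vartheta_*),\\
\chi&\deq-B\big[(A(\vartheta_{\ell-1})-A(\vartheta_*))u_{\ell-1}+F(\vartheta_{\ell-1})-F(\vartheta_*)\big].
\end{align*}
We have $\norm P\leq\eta+2s\leq3\eta$, and the first $r$ time derivatives of $P$ are bounded by $C$.

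\emph{Uniform error.} If $\norm{e_{\ell-1}}_\infty\leq1$, then $\norm{\chi(t)}\leq6\norm{\bar e_{\ell-1}(t)}$, so $\norm{g-u_*}_\infty\leq9\eta\norm{e_{\ell-1}}_\infty$. Since $e_\ell=Q(g-u_*)+(Qu_*-u_*)$,
\[
\norm{e_\ell}_\infty\leq C\eta\norm{e_{\ell-1}}_\infty+Ch_\ell^r.
\]
Now $\norm{e_0}_\infty\leq1$ and $h_\ell\leq\min(\eta,\beta)$. For small $\eta$, induction gives
\begin{equation}
\label{eq:sup}
\norm{e_\ell}_\infty\leq\min(1,C2^{-r\ell}),\qquad\text{and hence}\qquad\norm{g-\Pi g}_\infty\leq C\beta^r.
\end{equation}

\emph{Quadrature error.} On a cell, $u_{\ell-1}$ is a polynomial within $C\beta^r$ of the Taylor polynomial of $u_*$ of degree $r-1$. By Markov's inequality for polynomials, its $j$-th derivative is at most $C+C\beta^rh_\ell^{-j}\leq C(\beta/h_\ell)^j$ for $j\leq r$. The chain rule gives $\norm{g^{(r)}}\leq C(\beta/h_\ell)^r$ on the cell. Therefore $\norm{g-\interp g}_\infty\leq C(\beta/q)^r$.

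Let $K$ be a nonrandom matrix-valued function on $[0,s]$ with $\norm K_\infty\leq1$. In the deterministic variant, $\int K(Qg-\Pi g)=-\int(\Pi K)(g-\interp g)$. In the randomized variant, the Dirac masses cancel this term in expectation, subcell by subcell. Given the earlier sweeps, what remains is a sum of $sq/h_\ell$ independent centered vectors, each of norm at most $C(h_\ell/q)(\beta/q)^r$. Thus
\begin{equation}
\label{eq:quad}
\Big\lVert\int K(Qg-\Pi g)\Big\rVert_{L^2}\leq C\omega_\ell,\qquad
\omega_\ell\deq\begin{cases}s\,(2^\ell q)^{-r}&\text{(deterministic),}\\\sqrt s\,(2^\ell q)^{-r-1/2}&\text{(randomized).}\end{cases}
\end{equation}
Note that $\omega_{\ell-1}\leq4^r\omega_\ell$. We will integrate suitable functions $K$ against the decomposition
\begin{equation}
\label{eq:dec}
e_\ell=(Qg-\Pi g)+(\Pi g-g)+Pe_{\ell-1}+\chi.
\end{equation}

\emph{Linearization.} We claim that there is a nonrandom matrix-valued function $R$, bounded by $C$ together with its first $r-1$ derivatives, such that
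\begin{equation}
\label{eq:lin}
\sup_t\rms{\chi(t)-R(t)\bar e_{\ell-1}(t)}\leq C(\beta^{2r}+\omega_\ell).
\end{equation}
For $r\geq2$, take $Rx\deq-B[(\partial A(\vartheta_*)x)\,u_*+\partial F(\vartheta_*)x]$. By Taylor's formula the remainder is at most $C\norm{e_{\ell-1}}_\infty^2$, and \eqref{eq:sup} applies.

For $r=1$, take $R\deq0$ and let $\alpha_\ell\deq\sup_t\rms{\bar e_\ell(t)}$. Integrate \eqref{eq:dec} over $[0,t]$. The first term gives at most $C\omega_\ell$ by \eqref{eq:quad}. The second gives at most $C\beta^2$ by \eqref{eq:sup}, because complete cells contribute zero. The last two give at most $C\eta\alpha_{\ell-1}$, because $s\leq\eta$ and
\[
\int_0^tPe_{\ell-1}=P(t)\bar e_{\ell-1}(t)-\int_0^tP'\bar e_{\ell-1}.
\]
For small $\eta$, induction yields $\alpha_\ell\leq C(4^{-\ell}+\omega_\ell)$. As $\norm\chi\leq6\norm{\bar e_{\ell-1}}$, this proves \eqref{eq:lin}.

\emph{Error against smooth functions.} For nonrandom $K$ of class $C^r$, set
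\[
[K]\deq\sum_{j=0}^r\eta^j\norm{K^{(j)}}_\infty,\qquad\mathcal E_\ell\deq\sup_{[K]\leq1}\Big\lVert\int_0^sKe_\ell\Big\rVert_{L^2}.
\]
Let $[K]\leq1$. By orthogonality and \eqref{eq:sup},
\[
\Big\lVert\int K(\Pi g-g)\Big\rVert=\Big\lVert\int(K-\Pi K)(\Pi g-g)\Big\rVert\leq C_\eta s\beta^{2r}.
\]
By Fubini's theorem,
\[
\int K(Pe_{\ell-1}+R\bar e_{\ell-1})=\int\tilde Ke_{\ell-1},\qquad\tilde K(t)\deq K(t)P(t)+\int_t^sKR.
\]
Since $[P]\leq C\eta$ and $s\leq\eta$, Leibniz's rule gives $[\tilde K]\leq C\eta$. Combining this with \eqref{eq:quad}--\eqref{eq:lin},
\[
\mathcal E_\ell\leq C\eta\,\mathcal E_{\ell-1}+C_\eta(s4^{-r\ell}+\omega_\ell),\qquad\mathcal E_0\leq s.
\]
Choose $\eta$ so that also $C\eta\leq4^{-r}/2$. Then $\mathcal E_L\leq C_\eta(s4^{-rL}+\omega_L)$. Taking $K=\Id$ and using $2^{-L}\leq s/n$ proves the lemma.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
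Take an integer $n$ with $h\deq2^{-n}\leq\eta$, and let $m\deq n/h$. Consecutive values of $n$ give values of $m$ within a factor $4$. We make $1/h$ steps of length $h$. Each step calls $\Psi_s$ a bounded number of times, with parameters $n,q$ and durations $s\in[h^2,h]$. By Lemma~\ref{lem:sweeps}, the total cost is $O(m(\sqrt\kappa+q))$.

\emph{Deterministic case.} Iterate the deterministic $\Psi_h$. Each step has error $O(hm^{-2r}+h(mq)^{-r})$, and $\Phi_t$ is $e^{2t}$-Lipschitz. So the final error is $O(m^{-2r}+(mq)^{-r})$. Taking $q=m=\Theta(\eps^{-1/(2r)})$ gives the bound.

\emph{Randomized case.} We remove most of the bias of each step, so that the errors add in quadrature. By Lemma~\ref{lem:sweeps}, for every $\theta$ and $s\leq h$ the randomized variant satisfies
\[
\rms{\Psi_s(\theta)-\Phi_s(\theta)}\leq\nu\,(s/h)^2,\qquad\nu=O\big(hm^{-2r}+\sqrt h\,(mq)^{-r-1/2}\big).
\]
Fix the starting point $\theta$ of a step. Let $I=[a,b]$ be a dyadic subinterval of $[0,h]$ of level $j\leq n$, that is, of length $2^{-j}h$. We estimate the increment $\Delta(I)\deq\Phi_b(\theta)-\Phi_a(\theta)$ by
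\[
D(I)\deq\Psi_{b-a}(x)-x,\qquad x\deq\Psi_a(\theta),
\]
where $\Psi_0$ is the identity and each call uses fresh randomness. The map $x\mapsto\Phi_s(x)-x$ is $O(s)$-Lipschitz, and $h\leq2^{-j}$. Therefore
\begin{equation}
\label{eq:incr}
\rms{D(I)-\Delta(I)}\leq\nu4^{-j}+O(2^{-j}h\nu)=O(\nu4^{-j}).
\end{equation}

Select at most one dyadic interval $I$, giving probability $4^{-j}/2$ to each interval of level $j\in\{0,\dots,n-1\}$. These probabilities sum to less than $1$. With $I^-$ and $I^+$ the two halves of $I$, move to
\[
\theta'\deq\theta+D([0,h])+2\cdot4^j\big(D(I^-)+D(I^+)-D(I)\big),
\]
omitting the last term if no interval is selected.

Since $\Delta$ is additive, \eqref{eq:incr} gives $\rms{\theta'-\Phi_h(\theta)}=O(\nu)$. The expectation of $\theta'$ telescopes to $\theta+\sum_I\E D(I)$, summed over the $2^n$ intervals of level $n$. By \eqref{eq:incr} again, $\norm{\E\theta'-\Phi_h(\theta)}=O(\nu h)$.

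Let $\delta_k$ be the mean square distance to the true trajectory after $k$ steps. Separating conditional mean and variance,
\[
\delta_{k+1}\leq\big(e^{2h}\sqrt{\delta_k}+O(\nu h)\big)^2+O(\nu^2)\leq(1+O(h))\,\delta_k+O(\nu^2).
\]
So the final root mean square error is
\[
O(\nu/\sqrt h)=O\big(\sqrt n\,m^{-2r-1/2}+(mq)^{-r-1/2}\big).
\]
Take the least $n$, and then the least $q$, for which each of the two terms contributes at most $\eps/2$. Then $n=O(\ln1/\eps)$, $m=O\big(\eps^{-2/(4r+1)}n^{1/(4r+1)}\big)$, and $mq=O\big(m+\eps^{-2/(2r+1)}\big)$. This is the stated cost.
\end{proof}

\appendix
\section{Additional proofs}
\label{sec:app}

\begin{proof}[Proof of Proposition~\ref{prop:tango}]
Write $A_k\deq A(\theta_{k-1})$, $F_k\deq F(\theta_{k-1})$ and $w_k\deq(\Id-\gamma\hat A_k)v_{k-1}$. As in \cite[Lemma~7]{Oll17}, the noise assumption and $\gamma\kappa=1$ give
\[
\rms{w_k}^2\leq\rms{v_{k-1}}^2-\gamma\,\E\,v_{k-1}^\top A_kv_{k-1},\qquad\rms{v_k}\leq\rms{w_k}+\gamma.
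\]
Since $A_k\succcurlyeq\Id$, induction gives $\rms{w_k}\leq2$ and $\rms{v_k}\leq2$. Hence $\rms{v_k}^2\leq\rms{w_k}^2+5\gamma$, and summing yields $\sum_{k\leq n}\E\,v_{k-1}^\top A_kv_{k-1}\leq5n$. The martingale increments $\xi_k\deq\hat F_k-F_k-(\hat A_k-A_k)v_{k-1}$ therefore satisfy
\[
\sum_{k\leq n}\E\norm{\xi_k}^2\leq2n+10\kappa n\leq12\kappa n.
\]

The update of $v$ can be written $v_{k-1}=A_k^{-1}(F_k+\xi_k)-\kappa A_k^{-1}(v_k-v_{k-1})$. Summing by parts,
\begin{multline*}
\theta_j-\frac1n\sum_{k\leq j}f(\theta_{k-1})=-\frac{v_j}n-\frac1n\sum_{k\leq j}A_k^{-1}\xi_k\\
+\frac\kappa n\Big(A_j^{-1}v_j+\sum_{k<j}(A_k^{-1}-A_{k+1}^{-1})v_k\Big).
\end{multline*}
As $\norm{A_k^{-1}-A_{k+1}^{-1}}\leq\norm{v_k}/n$, the right-hand side has expected norm at most $(2+6\kappa)/n+\sqrt{12\kappa/n}$. The square root is absent when queries are exact. For the true trajectory sampled at times $j/n$, the left-hand side is $O(1/n)$. Since $f$ is $2$-Lipschitz, the discrete Gr\"onwall inequality gives both upper bounds.

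With exact queries, $A=\diag(1,\kappa)$ and $F=e_1$, the error of \eqref{eq:tango} is $\frac1n\sum_{k=1}^n(1-1/\kappa)^k=\Omega(\kappa/n)$.

For the noisy lower bound, work in dimension $1$ with $\hat F=1$. Let $\hat A=\kappa$ with probability $A/\kappa$ and $\hat A=0$ otherwise, where $A\in\{1,1+\delta\}$ and $\delta\deq\frac12\sqrt{\kappa/n}$. The two laws of $n$ draws have Kullback--Leibler divergence at most $n\delta^2/(\kappa-1)\leq3/8$. By Pinsker's inequality their total variation distance is below $1/2$. The two endpoints $-1/A$ differ by at least $2\delta/3$. So the two expected errors sum to at least $\delta/3$, and one of them is at least $\delta/6$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nash}]
Let $\pi\deq e^{-\loss-C}$, with $C$ large enough that $\pi\leq1/3$. Let the model output a special symbol $*$ with probability $\pi(\theta)$, and otherwise a Gaussian vector of law $\mathcal N(\mu(\theta),\Id)$. On the dataset $\{*\}$, the log-loss is $\loss+C$. The Fisher matrix is
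\[
\frac\pi{1-\pi}\nabla\loss\,\nabla\loss^\top+(1-\pi)\,\partial\mu^\top\partial\mu.
\]
The first term is at most $\Id/2$. So $\frac1{1-\pi}\big(A-\frac\pi{1-\pi}\nabla\loss\,\nabla\loss^\top\big)$ is a smooth Riemannian metric. By Nash's theorem \cite{Nas56}, every smooth Riemannian manifold, compact or not, has a smooth isometric embedding into a Euclidean space. Taking this embedding for $\mu$ makes the Fisher matrix equal to $A$.
\end{proof}

\end{document}
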